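\documentclass[a4paper,10pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\s}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\pol}{\mathcal{P}}
\newcommand{\g}{\mathcal{G}}
\newcommand{\e}{\mathcal{E}}
\newcommand{\rk}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\lose}{\mathsf{lose}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Policy Search without Convexity: The Global Guarantee \\ Holds with Two Actions and Fails with Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Scherrer and Geist showed that local search finds a near-optimal policy under three conditions: the policy space is nearly closed under the greedy step, the sampling distribution covers an optimal policy, and the policy space is convex. The standard spaces, Gibbs policies and deterministic policies with linear scores, are not convex. We determine whether \emph{any} efficient algorithm can obtain the guarantee for them. With \emph{two actions}, one can. We give a polynomial-time algorithm that needs no optimization oracle and requires closure only at deterministic policies. Its approximation error grows by a factor linear in the number of features. It extends to any number of actions when the features can rank the actions, even if they cannot approximate their values. With \emph{three actions}, greedy closure no longer suffices: every algorithm needs a number of samples exponential in the smaller of the dimension and the horizon. This holds with a generative model, with an exponentially small greedy error at every Gibbs policy and every state, and with a sampling distribution equal to the occupancy measure of an optimal policy.
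\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper is about policy search in Markov Decision Processes (MDPs) that are too large to be solved exactly. Policy search is attractive because it asks little of the representation: features only have to express \emph{which action to take}, which can be much simpler than expressing what each action is worth. Building on \citet{KL02}, \citet{SG13} turned this idea into a theorem. Every approximate local maximum of the expected value is nearly optimal if the policy space can approximate the greedy policy of each of its members (\emph{closure}) and if the sampling distribution dominates the occupancy measure of an optimal policy (\emph{coverage}).

Their theorem also requires a convex policy space. The usual parameterization gives each action a score that is linear in some features. The policy then either samples from the Gibbs distribution of the scores or, as in Tetris controllers \citep{GGS13}, plays the highest score. Neither space is convex, a limitation that the authors point out in the published version of their work \citep{SG14}.

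The known ways around this difficulty strengthen one of the other assumptions. Conservative Policy Iteration (CPI) needs closure at mixtures of policies \citep{KL02}. Policy Search by Dynamic Programming (PSDP) needs it at non-stationary concatenations \citep{BKSN03,S14}. Direct Policy Iteration (DPI) stays in the original space, but needs coverage of policies other than the optimal one \citep{LP03,LGM10}. Analyses of the natural policy gradient handle Gibbs policies, but ask the features to approximate action values or advantages \citep{AKLM21}. This leaves the basic question: \emph{for policies with linear scores, are closure and coverage enough?}

Our main result (Theorem~\ref{th:main}) is that \emph{they are enough with two actions, and not with three}. The positive part is a polynomial-time algorithm that tolerates approximation errors. It applies to any number of actions when the features can order the actions by value. The negative part is an exponential lower bound on the number of samples, valid for all algorithms, whether or not they search locally and whatever kind of policy they return. Section~\ref{sec:background} fixes the setting. Section~\ref{sec:main} contains both parts and their proofs. Section~\ref{sec:discussion} compares them with earlier bounds and isolates a geometric property that can replace convexity in an arbitrary policy space. Section~\ref{sec:conclusion} lists what remains open.

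\section{Background and notations}
\label{sec:background}

The MDP has a finite state space $\s$, action sets $\A(s)$ of size at most $A$, rewards $r(s,a)\in[0,1]$ and a discount factor $\gamma\in[0,1)$. We write $H=\frac1{1-\gamma}$ for the horizon and $x_+=\max(x,0)$. Distributions over states are row vectors. A stationary policy $\pi$ has a transition matrix $P_\pi$, a value function $v_\pi$ and an action-value function $q_\pi$, the last two with values in $[0,H]$. The Bellman operators act on $v_\pi$ by
\[
[T_\sigma v_\pi](s)=\sum_a\sigma(a|s)\,q_\pi(s,a),\qquad [Tv_\pi](s)=\max_a q_\pi(s,a).
\]
A policy $\sigma$ is \emph{greedy} for $\pi$ if $T_\sigma v_\pi=Tv_\pi$. We will use the performance difference identity (\citealp{KL02}; \citealp[Lemma~1]{SG13}): for all policies $\sigma$ and $\pi$,
\begin{equation}
\label{eq:pdl}
v_\sigma-v_\pi=(I-\gamma P_\sigma)^{-1}(T_\sigma v_\pi-v_\pi).
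\end{equation}

The occupancy measure of $\pi$ from a distribution $\mu$ is $d_{\mu,\pi}=(1-\gamma)\mu(I-\gamma P_\pi)^{-1}$. A sampling distribution $\nu$ is fixed throughout. The concentrability coefficient $C_{\mu,\pi}\in[1,\infty]$ is the least $C$ such that $d_{\mu,\pi}\le C\nu$. In this notation, \citet{SG13} prove the following. If $\Pi$ is convex, and the derivative of $\pi\mapsto\nu v_\pi$ at some $\pi\in\Pi$ is at most $\epsilon$ in the direction of every member of $\Pi$, then for all $\mu$ and all policies $\pi'$,
\begin{equation}
\label{eq:sg}
\mu(v_{\pi'}-v_\pi)\le H^2C_{\mu,\pi'}\Big(\e_\nu(\Pi)+\frac\epsilon H\Big),
\qquad
\e_\nu(\Pi)=\sup_{\pi\in\Pi}\inf_{g\in\Pi}d_{\nu,\pi}(Tv_\pi-T_gv_\pi).
\end{equation}

We are given features $\phi(s,a)\in\mathbb Z^D$ whose entries are at most $B\ge1$ in absolute value.\footnote{Rational features can be rescaled to be integers. Our running times depend on $B$ only through $\log B$.} Different actions at the same state have different features. The \emph{score} of an action under $\theta\in\mathbb R^D$ is $\theta\cdot\phi(s,a)$. It defines a Gibbs policy and a deterministic policy,
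\[
\pi_\theta(a|s)\propto e^{\theta\cdot\phi(s,a)},\qquad \delta_\theta(s)=\arg\max_a\ \theta\cdot\phi(s,a),
\]
where ties are broken by the lexicographic order of the features. Let $\pol=\{\delta_\theta:\theta\in\mathbb R^D\}$. Adding $(\xi,\xi^2,\dots,\xi^D)$ to $\theta$, for a small $\xi>0$, removes all ties without changing $\delta_\theta$. Every member of $\pol$ thus has a tie-free parameter $\theta$, and is the limit of $\pi_{t\theta}$ as $t\to\infty$.

An algorithm may sample from $\nu$, evaluate features, and call a simulator, which maps $(s,a)$ to $r(s,a)$ and a random next state. Like DPI, our algorithm calls the simulator only at states it has already seen. Our lower bound allows calls at arbitrary states. \emph{Time} is the expected number of these operations and of arithmetic operations, square roots included.

\section{Main result}
\label{sec:main}

We start with the version of closure that suits a deterministic space.

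\begin{definition}[Greedy closure]
\label{def:greedy}
The space $\pol$ is \emph{greedy-closed} if every $\pi\in\pol$ has a greedy policy in $\pol$. More generally, its greedy error is
\[
\bar\e_\nu=\max_{\pi\in\pol}\ \min_{g\in\pol}\ \max_{\sigma\in\pol}\ d_{\nu,\sigma}(Tv_\pi-T_gv_\pi).
\]
\end{definition}

Only deterministic policies appear in this definition. Unlike in~\eqref{eq:sg}, the error is averaged over the occupancy measure of any member $\sigma$ of the space. Section~\ref{sec:bounds} shows that taking only $\sigma=\pi$ would not suffice. Our second definition measures how well the features order the actions.

\begin{definition}[Ranking error]
\label{def:rank}
For a policy $\pi$ and a vector $u\in\mathbb R^D$, let
\[
e_{\pi,u}(s)=\max\big\{q_\pi(s,a)-q_\pi(s,b)\ :\ a,b\in\A(s),\ u\cdot\phi(s,a)\le u\cdot\phi(s,b)\big\}\ \ge 0 .
\]
The ranking error with tolerance $\eta\ge0$ is
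\[
\rk_{\nu,\eta}=\max_{\pi\in\pol}\ \min_{u\in\mathbb R^D}\ \max_{\sigma\in\pol}\ d_{\nu,\sigma}(e_{\pi,u}-\eta)_+ .
\]
\end{definition}

The minimum is attained because $u$ induces finitely many orderings. We have $e_{\pi,u}=0$ whenever $q_\pi(s,\cdot)$ is a nondecreasing function of the score under $u$. That function may be unknown and may change from state to state. With two actions and a tie-free $u$, we have $e_{\pi,u}=Tv_\pi-T_{\delta_u}v_\pi$, and therefore
\begin{equation}
\label{eq:two}
A=2\quad\Longrightarrow\quad \rk_{\nu,0}\le\bar\e_\nu .
\end{equation}

Here is the positive part of our result.

\begin{theorem}
\label{th:upper}
There is an algorithm that, given $\eta\ge0$ and $\epsilon\in(0,1)$, runs in time polynomial in $D$, $\log B$, $A$, $H$ and $1/\epsilon$, and returns a policy $\hat\pi\in\pol$ such that, for every distribution $\mu$ and every policy $\pi'$,
\[
\E\,\mu(v_{\pi'}-v_{\hat\pi})\le H^2\Big[\eta+C_{\mu,\pi'}\big(6D\,\rk_{\nu,\eta}+\epsilon\big)\Big].
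\]
\end{theorem}

The proof rests on two lemmas. The first says that policy iteration needs coverage of the comparator only, provided each new policy is nearly greedy \emph{on its own occupancy measure}.

\begin{lemma}
\label{lem:outer}
Let $\pi_0,\dots,\pi_K$ be any policies, and let $\ell_k=d_{\nu,\pi_{k+1}}(Tv_{\pi_k}-T_{\pi_{k+1}}v_{\pi_k}-\eta)_+$. For all $\mu$ and $\pi'$ with $C_{\mu,\pi'}<\infty$,
\[
\frac1K\sum_{k<K}\mu(v_{\pi'}-v_{\pi_k})\le H^2\Big[\eta+\frac1K+\frac{C_{\mu,\pi'}}K\sum_{k<K}\ell_k\Big].
\]
\end{lemma}

\begin{proof}
Write $v_k=v_{\pi_k}$, $b_k=Tv_k-v_k\ge0$ and $c_k=Tv_k-T_{\pi_{k+1}}v_k$. Let $\zeta_k=(I-\gamma P_{\pi_{k+1}})^{-1}(c_k-\eta)_+$, so that $\zeta_k\ge0$ and $\nu\zeta_k=H\ell_k$. By~\eqref{eq:pdl},
\[
v_{k+1}-v_k=(I-\gamma P_{\pi_{k+1}})^{-1}(b_k-c_k)\ge b_k-H\eta-\zeta_k .
\]
Multiply on the left by $d'=d_{\mu,\pi'}$. By~\eqref{eq:pdl} again, $d'b_k\ge d'(T_{\pi'}v_k-v_k)=\mu(v_{\pi'}-v_k)/H$. Also, $d'\zeta_k\le C_{\mu,\pi'}H\ell_k$. Hence
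\[
d'(v_{k+1}-v_k)\ge\frac{\mu(v_{\pi'}-v_k)}H-H\eta-C_{\mu,\pi'}H\ell_k .
\]
The left-hand sides sum to $d'(v_K-v_0)\le H$, which gives the claim.
\end{proof}

To find such a policy, we run a candidate and correct it whenever it plays a poor action. Some corrections will be misleading, since the ranking error need not be zero. We process them with a rescaled perceptron of the kind used in linear programming \citep{DV08,HR17,DVZ20}. Write $\|x\|_M=\sqrt{x^\top Mx}$.

\medskip
\noindent\textbf{Update rule.} Start with $M=I$ and $\theta=0$. Given a vector $\psi\ne0$ with $\theta\cdot\psi\le0$, set
\[
x=\psi/\|\psi\|_{M^{-1}},\qquad \theta\leftarrow\theta+M^{-1}x .
\]
After each block of $L=9D^2$ updates, with vectors $x_1,\dots,x_L$, set $M\leftarrow M+\frac1L\sum_tx_tx_t^\top$ and $\theta\leftarrow0$.
\medskip

The second lemma says that each misleading correction costs only $O(D)$ updates.

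\begin{lemma}
\label{lem:perceptron}
Suppose the rule makes $U$ updates, with integer vectors $\psi_1,\dots,\psi_U$ satisfying $\|\psi_t\|_\infty\le2B$. Let $u\in\mathbb R^D$, and let $W$ be the number of indices $t$ with $u\cdot\psi_t\le0$. Then
\[
U\le 6D\,W+U_0,\qquad\text{where } U_0=120\,D^4\ln(4DB).
\]
\end{lemma}

\begin{proof}
Call an index $t$ \emph{wrong} if $u\cdot\psi_t\le0$. Call a vector $w$ \emph{admissible} if $w\cdot\psi_t\ge0$ for all the other indices. We compare the growth of $\|w\|_M$, for admissible $w$, with that of $\det M$.

Consider a complete block containing $W'$ wrong indices. During the block $M$ is constant, and $\theta=M^{-1}S$, where $S$ is the sum of the vectors $x_t$ received so far in the block. An update increases $\|S\|_{M^{-1}}^2$ by $2\theta\cdot x+1\le1$. At the end of the block, therefore, $\|S\|_{M^{-1}}\le\sqrt L=3D$. Since $|w\cdot x_t|\le\|w\|_M$, every admissible $w$ satisfies
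\[
\sum_t(w\cdot x_t)^2\le\|w\|_M\sum_t|w\cdot x_t|\le\|w\|_M\big(w\cdot S+2W'\|w\|_M\big)\le(3D+2W')\|w\|_M^2 .
\]
The change of $M$ thus multiplies $\|w\|_M^2$ by at most $1+\frac1{3D}+\frac{2W'}L$. It multiplies $\det M$ by $\det(I+X)$, where $X=\frac1L\sum_tM^{-1/2}x_tx_t^\top M^{-1/2}$ is positive semidefinite with trace $1$. This factor is at least $2$. After the $k=\lfloor U/L\rfloor$ complete blocks, we get
\begin{equation}
\label{eq:growth}
\det M\ge2^k,\qquad \|w\|_M^2\le\|w\|_2^2\,\exp\Big(\frac k{3D}+\frac{2W}L\Big)\quad\text{for all admissible }w .
\end{equation}

The system of inequalities $w\cdot\psi_t\ge1$, over the indices that are not wrong, is solved by a multiple of $u$. Cramer's rule, applied to a minimal face of this polyhedron, gives a solution $w_0$ with $\|w_0\|_\infty\le D!\,(2B)^D\le(2DB)^D$. By Hadamard's inequality, some diagonal entry of $M$ satisfies $M_{ii}\ge2^{k/D}$. Let $\mathbf e_i$ be the corresponding basis vector and $w=2Bw_0$. Both $w$ and $w+\mathbf e_i$ are admissible, and $2\|w\|_2+1\le(4DB)^{D+1}$. Since $\sqrt{M_{ii}}\le\|w\|_M+\|w+\mathbf e_i\|_M$, \eqref{eq:growth} yields
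\[
\frac{k\ln2}D\le 2(D+1)\ln(4DB)+\frac k{3D}+\frac{2W}L .
\]
As $\ln2>2/3$, this gives $kL\le6DW+54D^3(D+1)\ln(4DB)$. Finally, $U\le kL+9D^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $K=\lceil4/\epsilon\rceil$, $N=\lceil4HU_0/\epsilon\rceil$ and $R=\lceil A(14DH/\epsilon)^2\rceil$. Given $\pi\in\pol$, the procedure $\mathrm{Improve}(\pi)$ initializes the update rule and does the following for $t=1,\dots,N$.
\begin{enumerate}
\item Let $\sigma_t=\delta_\theta$. Draw $s\sim d_{\nu,\sigma_t}$ and let $b=\sigma_t(s)$.
\item Estimate $q_\pi(s,\cdot)$ by the average $\hat q(\cdot)$ of $R$ rollouts per action. Let $a$ maximize $\hat q$.
\item With probability $(\hat q(a)-\hat q(b)-\eta)_+/H$, update with $\psi=\phi(s,a)-\phi(s,b)$.
\end{enumerate}
It returns $\sigma_t$ for a uniformly random $t$. The algorithm sets $\pi_0=\delta_0$ and $\pi_{k+1}=\mathrm{Improve}(\pi_k)$, and returns $\hat\pi=\pi_k$ for a uniformly random $k<K$.

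Both sampling steps run a trajectory and stop it with probability $1-\gamma$ at each step. A rollout returns $H$ times the last reward, which is an unbiased estimate with values in $[0,H]$. The running time is therefore as claimed. Each update is legitimate: it requires $a\ne b$, and $\theta\cdot\psi\le0$ because $b$ has the highest score.

Fix $\pi$, and let $u$ attain the minimum in Definition~\ref{def:rank} for this $\pi$. In a given round, let $\Delta=\max_{a'}|\hat q(a')-q_\pi(s,a')|$. Conditionally on the past and on $s$,
\[
\E\Delta\le\Big(\sum_{a'}\operatorname{Var}\hat q(a')\Big)^{1/2}\le H\sqrt{\frac A{4R}}\le\tau:=\frac\epsilon{28D}.
\]
Define $\ell(\sigma)=d_{\nu,\sigma}(Tv_\pi-T_\sigma v_\pi-\eta)_+$. We always have $\hat q(a)-\hat q(b)\ge[Tv_\pi-T_{\sigma_t}v_\pi](s)-2\Delta$. When $u\cdot\psi\le0$, we also have $\hat q(a)-\hat q(b)\le e_{\pi,u}(s)+2\Delta$. Conditionally on the past, it follows that
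\[
H\Pr(\text{update})\ge\ell(\sigma_t)-2\tau,\qquad
H\Pr(\text{update with }u\cdot\psi\le0)\le\rk_{\nu,\eta}+2\tau .
\]
Sum over $t$ and take expectations in Lemma~\ref{lem:perceptron}:
\[
\E\,\ell(\mathrm{Improve}(\pi))\le2\tau+6D(\rk_{\nu,\eta}+2\tau)+\frac{HU_0}N\le6D\,\rk_{\nu,\eta}+\frac{3\epsilon}4 .
\]
This bounds each $\E\ell_k$ in Lemma~\ref{lem:outer}. Since $1/K\le C_{\mu,\pi'}\,\epsilon/4$, the theorem follows.
\end{proof}

With three actions, \eqref{eq:two} fails: a score can put a best action first and still rank an equally good action below a bad one. Our second theorem shows that no algorithm can overcome this.

\begin{theorem}
\label{th:lower}
Let $n\ge4$ and $H\ge6(n+1)$. There is a family of MDPs with $A=3$, $D=n+2$ and $B\le n^2$, which share their states, rewards, features and distributions $\mu$ and $\nu$, such that the following hold.
\begin{enumerate}
\item[(a)] In each MDP, $\pol$ is greedy-closed. Moreover, for every Gibbs policy $\pi$ there is a $g\in\pol$ with $\|Tv_\pi-T_gv_\pi\|_\infty\le H2^{-n}$.
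\item[(b)] In each MDP, $\nu=d_{\mu,\pi_*}$ for an optimal policy $\pi_*$.
\item[(c)] If an algorithm makes fewer than $2^{n-2}$ simulator calls and returns a policy $\hat\pi$ of any form, then $\E\,\mu(v_{\pi_*}-v_{\hat\pi})\ge H/32$ in some MDP of the family.
\end{enumerate}
\end{theorem}

For $H=6(n+1)$, the approximation term of~\eqref{eq:sg}, evaluated on the Gibbs space, is at most $H^32^{-n}$. The actual loss is a constant fraction of the whole range of values.

\medskip
\noindent\textbf{Construction.} An MDP of the family is indexed by a secret word $z^*\in\{-1,1\}^n$ and by bits $\beta(1),\dots,\beta(2^n)$. It has two absorbing states, $\win$ and $\lose$, with one action each. The reward is $0$ in $\lose$ and $1$ everywhere else. Write $\theta=(y,x_0,x_1,\dots,x_n)$. We specify the features by giving the score of each action in brackets. In a state with a single action, that score is $0$.
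\begin{itemize}
\item \emph{Doors.} There are $2^n$ doors, and $\mu$ is uniform on them. At door $h$, the action \emph{exit} $[y]$ leads to the root of tree $0$. There are two more actions, $c_0$ $[0]$ and $c_1$ $[-y]$. The action $c_{\beta(h)}$ leads to the first guard, and the other leads to $\lose$.

\item \emph{Guards.} There are $n+2$ guards in sequence. A \emph{passing} action moves on, and a \emph{losing} action leads to $\lose$. The first guard has a passing action $[y]$ and a losing action $[0]$. Then, for $i=0,\dots,n$, comes a guard with two passing actions, $[x_i]$ and $[-x_i]$, and a losing action $[y]$. Passing the last guard leads to the root of tree $1$ or of tree $-1$, with probability $1/2$ each.

\item \emph{Trees.} For $j\in\{-1,0,1\}$, the nodes of tree $j$ are the words over $\{-1,1\}$ of length less than $n$. At a word of length $i-1$, one action appends $1$ $[nx_i]$ and another appends $-1$ $[-nx_i]$. When $j\ne0$, a third action \emph{leave} $[-2njx_0]$ leads to $\win$.

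\item \emph{Leaves.} Completing a word $z$ of length $n$ in tree $0$ leads to the leaf $z$, which has a single action. If $z=z^*$, it leads to $\win$. Otherwise it leads to $\lose$ with probability $1/8$ and to $\win$ with probability $7/8$.

\item \emph{Traps.} Completing a word $z$ in tree $j\ne0$ leads to the start of trap $(j,z)$, a chain of $n$ states. Each of them has an action \emph{stay} $[0]$ and two \emph{escape} actions, $[-njx_0]$ and $[n(n-1)y-n\sum_{i=1}^nz_ix_i]$. Escaping leads to $\win$, and staying leads to the next state of the chain. At the last state, staying leads to $\lose$ if $z\ne z^*$ and to $\win$ if $z=z^*$.
\end{itemize}

The idea is the following. An unrestricted policy can pass the guards and leave both trees at once. A policy with linear scores cannot: the guards force it to commit to a sign for each $x_i$, and one of the trees then reads these signs and sends it to a trap made for them. So a linear policy that fails to spell $z^*$ gains nothing from the right action at a door. This is why closure holds even though the features say nothing about $\beta$. The next lemma makes this precise.

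\begin{lemma}
\label{lem:trap}
Fix a Gibbs policy $\pi_\theta$. Let $p$ be its probability of reaching $\lose$ from the first guard, and $f$ its probability of spelling a word other than $z^*$ from the root of tree $0$. Then $p\ge f/4$.
\end{lemma}

\begin{proof}
The probability $p$ is at least that of the losing action at any single guard. If $y<1$, the first guard gives $p\ge1/(1+e)>1/4$. If $|x_i|<y$ for some $i\in\{0,\dots,n\}$, the losing action has the highest score at the corresponding guard, so $p\ge1/3$. We may therefore assume that $|x_i|\ge y\ge1$ for all $i$. Let $j=\operatorname{sign}x_0$ and $z=(\operatorname{sign}x_i)_{1\le i\le n}$. Note that $ne^{-n}\le1/8$ for $n\ge4$.

Suppose that $z\ne z^*$. Consider the path that spells $z$ in tree $j$ and then stays throughout trap $(j,z)$. It ends in $\lose$. In the tree, the action of the path has score at least $n$, and the others have negative scores. In the trap, the escape actions have scores $-n|x_0|\le-n$ and $n(n-1)y-n\sum_{i=1}^n|x_i|\le-ny\le-n$. At each of these $2n$ steps, the policy thus deviates with probability at most $2e^{-n}$. It follows the whole path with probability at least $1-4ne^{-n}\ge1/2$. A trajectory that does not lose at a guard enters tree $j$ with probability $1/2$, so $p\ge1/4$.

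Suppose that $z=z^*$. Then $f\le\sum_{i=1}^ne^{-2n|x_i|}\le ne^{-n}e^{-y}\le e^{-y}/8$, while the first guard gives $p\ge1/(1+e^y)\ge e^{-y}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Start from $(s,a)$, follow $\pi$, and let $t_\lose\in[0,\infty]$ be the time at which $\lose$ is reached. Define the \emph{risk} $F_\pi(s,a)=\E\gamma^{t_\lose}$. Then $q_\pi=H(1-F_\pi)$, so the greedy actions are those of least risk. A trajectory from a door that reaches $\lose$ does so within $3n+3$ steps, and $\gamma^{3n+3}\ge1-(3n+3)/H\ge1/2$.

\emph{Part (a).} Let $\pi=\pi_\theta$. Choose $j\in\{-1,1\}$ with $jx_0\le0$, and let $g=\delta_u$ for
\[
u=\big(1-\tfrac1n,\ j,\ z^*_1,\dots,z^*_n\big).
\]
We check each kind of state that has several actions.
\begin{itemize}
\item At a door, $g$ exits, with risk at most $f/8$. The action $c_{\beta(h)}$ has risk at least $p/2$, which is at least $f/8$ by Lemma~\ref{lem:trap}. The remaining action has risk $\gamma\ge1/2$.
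\item At a guard, $g$ passes. All passing actions have the same effect, and the losing action has the largest possible risk.
\item In tree $0$, $g$ appends the next letter of $z^*$. This is greedy at prefixes of $z^*$. At the other nodes, both actions have the same risk.
\item In a trap with word $z\ne z^*$, the second escape action has score at least $(n-1)^2-n(n-2)=1$ under $u$. So $g$ escapes, with risk $0$. In a trap with word $z^*$, every action has risk $0$.
\item In tree $-j$, \emph{leave} has score $2n$ under $u$ and the other actions have scores $\pm n$. So $g$ leaves, with risk $0$.
\item In tree $j$, every action has risk at most $2^{-n}$. Indeed, losing requires $\pi$ to stay $n$ times in a trap $(j,z)$. There, the first escape action has score $-njx_0\ge0$ under $\theta$, so $\pi$ stays with probability at most $1/2$ at each step.
\end{itemize}
Thus $g$ is exactly greedy outside the nodes of tree $j$, and its error at these nodes is at most $H2^{-n}$.

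Now let $\pi=\delta_\theta$ with $\theta$ tie-free. The same $j$ and $g$ serve for all the policies $\pi_{t\theta}$ with $t>0$. By continuity of $q_\pi$ in $\pi$, the policy $g$ is greedy for $\pi$ outside tree $j$. In the traps $(j,z)$, \emph{stay} never has the strictly highest score, so $\pi$ escapes. All risks in tree $j$ are then $0$, and $g$ is greedy everywhere.

\emph{Part (b).} Let $\pi_*$ play $c_{\beta(h)}$ at door $h$, pass the guards, leave the trees $\pm1$, escape the traps, and append the letters of $z^*$ in tree $0$. It never loses, except from $\lose$ and from the nodes and leaves of tree $0$ that are not prefixes of $z^*$. In those states all policies have the same value, so $\pi_*$ is optimal. Its sequence of states from $\mu$ has a law that depends on neither $z^*$ nor $\beta$. We set $\nu=d_{\mu,\pi_*}$.

\emph{Part (c).} Draw $z^*$ and the bits $\beta(h)$ uniformly and independently. We strengthen the simulator: a call at door $h$ reveals $\beta(h)$, and a call at a leaf or a trap with word $z$ reveals whether $z=z^*$. Every transition can be simulated from these answers. Let the algorithm make $N<2^{n-2}$ calls, and then run its output for one trajectory from $\mu$. Let $E$ be the event that this trajectory exits at its door, and on $E$ let $\hat z$ be the word that it spells.

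The door of the trajectory has been queried with probability at most $N2^{-n}$. If it has not, its bit is uniform given everything observed. Hence the event that $E$ fails and the trajectory loses at the first step has probability at least $\frac12(1-\Pr(E)-N2^{-n})_+$.

Next, consider a fictitious run, with the same $\beta$ and the same random choices, in which every question ``is $z=z^*$?'' is answered negatively. The words queried or spelled in this run number at most $N+1$ and are independent of $z^*$. Unless one of them equals $z^*$, the real run queries and spells the same words. Hence $\Pr(E,\ \hat z=z^*)\le(N+1)2^{-n}$. On $E$, if $\hat z\ne z^*$, the trajectory loses with probability $1/8$.

Altogether, the trajectory loses with probability at least $\frac18\big(1-(2N+1)2^{-n}\big)\ge\frac1{16}$. When it does, $\gamma^{t_\lose}\ge1/2$. Since $\mu v_{\pi_*}=H$, the expected loss, averaged over the family, is at least $H/32$.
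\end{proof}

Putting the two theorems side by side gives the announced dichotomy.

\begin{theorem}
\label{th:main}
Consider the problems in which $\pol$ is greedy-closed and $C_{\mu,\pi_*}\le C$ for some optimal policy $\pi_*$. Call $\E\,\mu(v_{\pi_*}-v_{\hat\pi})$ the loss of an algorithm that returns $\hat\pi$.
\begin{enumerate}
\item[(i)] With two actions, a loss of at most $\epsilon$ is achievable in time polynomial in $D$, $\log B$, $H$, $C$ and $1/\epsilon$.
\item[(ii)] With three actions, $D\ge6$ and $H\ge30$, guaranteeing a loss below $H/32$ requires $2^{\Omega(\min(D,H))}$ simulator calls, even when $C=1$ and $B\le D^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), \eqref{eq:two} gives $\rk_{\nu,0}=0$. Apply Theorem~\ref{th:upper} with $\eta=0$ and accuracy $\epsilon/(CH^2)$. For (ii), apply Theorem~\ref{th:lower} with $n=\min(D-2,\lfloor H/6\rfloor-1)$ and pad the features with zeros.
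\end{proof}

\section{Discussion}
\label{sec:discussion}

We first credit the analyses closest to ours, then compare Theorem~\ref{th:upper} with the existing bounds, and finally draw some consequences.

\subsection{Closely related analyses}

\citet{BR24} extend the argument behind~\eqref{eq:sg} to parameterized spaces. They need structural conditions on the one-step improvement problem, such as gradient dominance for their quantitative bounds. \citet{SKM25} work with convex spaces under a gradient dominance condition. For a single state, \citet{M23} show that Gibbs policy gradient converges globally when the features preserve the order of the rewards and satisfy a non-domination condition. The idea that order can replace approximation of values is theirs. Definition~\ref{def:rank} is an approximate version of it for MDPs, and Theorem~\ref{th:lower} shows that preserving only the best action cannot suffice there.

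The exponential lower bounds that we know for policy search give up either coverage or closure. Those of \citet{DKWY20} for linear policies, and of \citet{KLS25} under closure, provide no covering distribution. \citet{KLS25} also prove a bound with such a distribution, and \citet{Li26} strengthens it to spaces that contain an optimal policy, but closure fails in both. Theorem~\ref{th:lower} has both properties at once, for the standard parameterization. Its tree $0$ is the usual combination lock. The guards and traps, which maintain closure, are the new part.

Running a candidate policy while evaluating its actions with a fixed reference policy is the principle of AggreVaTe \citep{RB14}. Polynomial mistake bounds for halfspaces go back to \citet{MT94}. Our rescaling and its determinant argument follow \citet{HR17} and \citet{DVZ20}. What Lemma~\ref{lem:perceptron} adds is the accounting of wrong updates, which makes the factor on the approximation error linear in $D$ and independent of $B$.

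\subsection{Relations to bounds of approximate dynamic programming}
\label{sec:bounds}

\citet{SG13} describe a trade-off: DPI needs closure on a smaller space, while local search has a better concentrability coefficient. As Table~\ref{tab:bounds} shows, Theorem~\ref{th:upper} has both advantages for linear scores and two actions. Theorem~\ref{th:lower} rules out an efficient method with both advantages for three actions.

\begin{table}[ht]
\centering
\caption{Guarantees for policy search based on the space $\pol$. See \citet{S14} for DPI, CPI and PSDP. Logarithmic factors are omitted.}
\label{tab:bounds}
\medskip
\begin{tabular}{|l||c|c|c|}
\hline
 & closure needed at & coverage needed of & other factors \\ \hline\hline
DPI & members of $\pol$ & many policies & $H^2$ \\ \hline
Local search, CPI & mixtures of members & the comparator & $H^2$ \\ \hline
PSDP & sequences of members & the comparator & $H^2$ \\ \hline
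Theorem~\ref{th:upper}, $A=2$ & members of $\pol$ & the comparator & $6DH^2$ \\ \hline
\end{tabular}
\end{table}

\textbf{Dimension factor.} The first three methods in the table rely on an oracle for cost-sensitive classification over $\pol$, whereas Theorem~\ref{th:upper} accounts for all the computation. For $\gamma=0$ and $A=2$, the problem includes finding a halfspace with few misclassifications. Approximation ratios of order $D$ are classical for that problem \citep{KeLi93}, and any constant ratio is NP-hard to achieve \citep{ABSS97}.

\textbf{Uniform errors.} Suppose that each $\pi\in\pol$ has a $u$ with $e_{\pi,u}\le\eta$ at every state. Then $\rk_{\nu,\eta}=0$, and the approximation term is $H^2\eta$, with no factor of $D$ or $C_{\mu,\pi'}$. This is the case if each $q_\pi$ is uniformly within $\eta/2$ of a linear function. The converse fails, since an ordering places no constraint on magnitudes. When values can be approximated, better dependences on the horizon are available \citep{AKLM21,WGKS22}.

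\textbf{Average errors.} The maximum over $\sigma$ in Definition~\ref{def:greedy} cannot be replaced by $\sigma=\pi$. Take $\gamma>0$, actions $\pm1$ and $\phi(s,a)=a$, so that $\pol$ consists of the two constant policies. There are three states and a sink. Action $-1$ moves along $1\to2\to3\to\text{sink}$ with no reward. Action $+1$ moves to the sink, with reward $0$, $\gamma$ and $1$ in states $1$, $2$ and $3$ respectively. Let $\nu$ be uniform on $\{1,2,\text{sink}\}$, which covers an optimal policy started in state~$1$. For each constant policy $\pi$, the other one is greedy on the support of $d_{\nu,\pi}$, so $\e_\nu(\pol)=0$. Yet both have value $0$ in state $1$, where the optimal value is $\gamma^2$.

\subsection{Practical and theoretical consequences}

\textbf{What can replace convexity.} In an arbitrary space, mixtures need not be members. It is enough that each mixture dominates a fixed fraction of some member.

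\begin{theorem}
\label{th:helly}
Let $\Pi$ be any policy space and $\g$ a finite set of policies. Suppose that for every $\bar\pi$ in the convex hull of $\g$, some $\sigma\in\Pi$ satisfies $\sigma(a|s)\le\kappa\,\bar\pi(a|s)$ for all $s$ and $a$. Let
\[
\e=\sup_{\pi\in\Pi}\min_{g\in\g}\sup_{\sigma\in\Pi}d_{\nu,\sigma}(Tv_\pi-T_gv_\pi).
\]
Then a number of trajectories from $\nu$ that is polynomial in $\kappa$, $A$, $H$, $\log|\g|$ and $1/\epsilon$ suffices to find $\hat\pi\in\Pi$ with $\E\,\mu(v_{\pi'}-v_{\hat\pi})\le H^2C_{\mu,\pi'}(\kappa\,\e+\epsilon)$ for all $\mu$ and $\pi'$. One can take $\kappa=1$ if $\Pi$ is convex and contains $\g$, and $\kappa=D+1$ if $A=2$ and $\Pi=\g=\pol$.
\end{theorem}

\begin{proof}
Replace $\mathrm{Improve}(\pi)$ by $N$ rounds of exponential weights over $\g$. In round $t$, let $\bar\pi_t$ be the weighted mixture and take $\sigma_t\in\Pi$ with $\sigma_t\le\kappa\bar\pi_t$. A single trajectory provides $s\sim d_{\nu,\sigma_t}$, a uniform action $a$, and a rollout estimate $\hat q\in[0,H]$ of $q_\pi(s,a)$. Give each $g\in\g$ the gain $|\A(s)|\,g(a|s)\,\hat q\in[0,AH]$, whose conditional mean is $d_{\nu,\sigma_t}T_gv_\pi$. The regret is at most $AH\sqrt{N\ln|\g|/2}$ \citep[Theorem~2.2]{CBL06}, so
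\[
\E\,\frac1N\sum_td_{\nu,\sigma_t}(Tv_\pi-T_{\bar\pi_t}v_\pi)\le\e+AH\sqrt{\frac{\ln|\g|}{2N}} .
\]
The gaps $[Tv_\pi](s)-q_\pi(s,a)$ are nonnegative, so $Tv_\pi-T_{\sigma_t}v_\pi\le\kappa(Tv_\pi-T_{\bar\pi_t}v_\pi)$. Return a uniformly random $\sigma_t$ and apply Lemma~\ref{lem:outer} with $\eta=0$.

For a convex $\Pi$, take $\sigma=\bar\pi$. For $A=2$ and $\Pi=\g=\pol$, call $(s,a)$ \emph{light} if $\bar\pi(a|s)<1/(D+1)$. The parameters that strictly prefer the other action at $s$ form an open halfspace. Any $D+1$ light pairs are avoided by some policy of the mixture, by a union bound, so any $D+1$ of these halfspaces intersect. By Helly's theorem, they all contain a common $\theta$. The policy $\delta_\theta$ plays no light pair, hence $\delta_\theta\le(D+1)\bar\pi$.
\end{proof}

Theorem~\ref{th:helly} never returns to a visited state, but it makes no claim about computation. Helly-type properties play a similar role in proper online learning \citep{HLM21}. With three actions, the parameters that avoid a given action form a \emph{union} of two halfspaces, and Helly's theorem does not apply. The guards of Theorem~\ref{th:lower} exploit exactly this.

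\textbf{Stationary points.} Exact ranking does exclude bad stationary points of $J(\theta)=\nu v_{\pi_\theta}$. For $\pi=\pi_\theta$, the policy gradient theorem \citep{SMSM99} gives
\[
u\cdot\nabla J(\theta)=\frac H2\sum_sd_{\nu,\pi}(s)\sum_{a,b}\pi(a|s)\pi(b|s)\big(q_\pi(s,a)-q_\pi(s,b)\big)\,u\cdot\big(\phi(s,a)-\phi(s,b)\big).
\]
If $e_{\pi,u}=0$, every term of the inner sum is nonnegative, and positive when the two action values differ. A stationary point then satisfies $Tv_\pi=v_\pi$ on the support of $\nu$. By~\eqref{eq:pdl}, it is as good from $\mu$ as any $\pi'$ with $C_{\mu,\pi'}<\infty$.

This property is not robust, which is why Theorem~\ref{th:upper} does not use gradient ascent. Take $\gamma=0$ and two states of masses $1-\xi$ and $\xi\le1/2$. The first action has feature $2$ in the first state and $1$ in the second, and the other action has feature $0$. Give reward $1$ to the first action in the first state and to the other action in the second, and $0$ otherwise. Then $\bar\e_\nu=\xi$. However, $J'(\theta)\le2e^{2\theta}-\xi e^\theta/4<0$ whenever $e^\theta<\xi/8$. Gradient ascent started there tends to the value $\xi$, while the optimal value is $1$.

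\textbf{Scope of the lower bound.} In Theorem~\ref{th:lower}, the space $\pol$ contains an optimal policy, since policy iteration can be run inside it. The optimal policy covered by $\nu$ is a different one and is not linear. Both~\eqref{eq:sg} and Theorem~\ref{th:upper} allow this. It is also to be expected when $C=1$, because methods that sample from the exact occupancy measure of a member of the space can compete with that member without closure \citep{BKSN03,RB14}. We have not proved a lower bound in which a \emph{linear} optimal policy is covered with a constant $C>1$.

\section{Conclusion}
\label{sec:conclusion}

For policies with linear scores, greedy closure and coverage of one optimal policy give a polynomial-time algorithm with two actions, and leave the problem exponentially hard with three. The convexity assumption of Scherrer and Geist therefore cannot be dropped for Gibbs policies, whichever algorithm is used. For any number of actions, tractability is restored if the features can rank the actions. They still need not approximate values.

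Three questions remain. We do not know whether the factor $D$ on the average error is necessary when computation is free. We do not know whether the lower bound survives when the covered policy belongs to the space. Finally, it would be useful to identify other parameterizations for which the constant $\kappa$ of Theorem~\ref{th:helly} is small.

\end{document}
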